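# Visibility Two Suffices: Constant-Competitive Navigation in Locally Interdependent Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The known general guarantees for Locally Interdependent Multi-Agent MDPs are informative only when the visibility is comparable to the effective horizon. For small and fixed visibility, DeWeese and Qu (2025) showed that memory recovers the fully observable optimum in deterministic environments, provided that all agents start in view. We remove this proviso, at the cost of a constant factor, for standard multi-agent path finding. On every planar map, including every grid with obstacles, we construct a deterministic, collision-free group decentralized policy with visibility 2 whose makespan is within an absolute constant factor of the fully observable optimum. The guarantee holds for every solvable instance, whatever the number and density of the agents. It extends to maps that exclude a fixed minor, and on arbitrary $N$-vertex maps the factor is $N^{o(1)}$. With visibility 1, or without transitive communication, the best deterministic factor grows at least linearly with the number of agents.

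## 1 Introduction

The Locally Interdependent Multi-Agent MDP of DeWeese and Qu (2024) describes moving agents that interact within a radius $\mathcal R$ and communicate transitively within a radius $\mathcal V$. Its near-optimality bounds decay like $\gamma^{\lfloor(\mathcal V-\mathcal R)/2\rfloor}$, where $\gamma$ is the discount factor. They rest on the time that an unseen agent needs to come close, so they say little about tasks lasting much longer than $\mathcal V$ steps.

DeWeese and Qu (2025) single out small and fixed visibility as the regime in which these bounds fall short. Their memoryless policies can oscillate forever in this regime, and they add memory as a remedy. The resulting policy approaches the joint optimum when the environment is deterministic and all agents begin in view. Their examples also show that one initially unseen agent can make it worse than a memoryless policy. In a large system, almost all agents are initially unseen. We therefore ask:

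*Can agents with memory and a small fixed visibility navigate nearly as fast as a fully informed central planner, from every initial state?*

We show that they can, up to a constant factor, on every planar map.

### 1.1 Contributions

*(1) How much time does a small visibility cost?* With $\mathcal V=2$, it costs a constant factor on planar maps, a factor depending only on $h$ on $K_h$-minor-free maps, and a factor $N^{o(1)}$ on arbitrary maps. An agent initially knows only the map and its own identity, position and goal. Narrow corridors, dead ends and fully packed regions are all allowed. The benchmark is the true optimal makespan, which may far exceed every agent's distance to its goal.

*(2) Can the observation model be weakened?* For deterministic policies it cannot. With $n$ agents, reducing the visibility to 1 forces a factor $\Omega(n)$, even on trees. Removing transitive communication forces a factor $\Omega(n/\mathcal V)$.

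The difficulty is that plans made in neighboring regions need not agree, and a line of agents can transmit a conflict arbitrarily far in one step. We resolve this with a dichotomy. A region with few agents has enough room for them to step aside temporarily, so a local plan can be executed there without consulting distant agents. A region with many agents has enough of them to form a communication network, so it can plan as one team. Measuring distance by vacancies makes these two cases exhaustive at visibility 2.

Our theorem concerns information rather than computation. Its constant is very large, and teams solve centralized path finding problems. We assume deterministic motion on a known undirected map.

### 1.2 Related Work

DeWeese, Li and Qu (2026) apply group decentralized planning to lifelong path finding. Their experiments mainly use $\mathcal V=2$, while their error bound is again exponential in $\mathcal V$. Decentralized methods with completeness guarantees under various assumptions include Scobee and Wiktor (2012) and Zhang, Kim and Fainekos (2014). The closest quantitative result is that of Wang and Rubenstein (2020), a decentralized constant approximation for travel distance on square grids without narrow passages. For makespan, Demaine et al. (2019) give a centralized constant approximation on obstacle-free grids, and Fekete et al. (2024) study centralized planning in bounded domains. We know of no earlier constant makespan ratio under bounded visibility that covers all solvable instances on grids with obstacles.

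Several of our tools are borrowed. Sparse covers and cluster-by-cluster computation come from Awerbuch and Peleg (1990) and Awerbuch et al. (1989). Reversing a communication schedule appears in Censor-Hillel et al. (2012). Moving agents aside and then undoing those moves is familiar from Push and Swap (Luna and Bekris, 2011). Communication backbones of agents appear in connectivity-constrained planning (Fioravantes et al., 2024). Lemma 7 is a weak form of a bound of Yu and LaValle (2013). The new ingredients are Lemmas 10 and 11 and their combination.

## 2 Background

### 2.1 Navigation as a Locally Interdependent Multi-Agent MDP

**State and Action:** The map is a connected undirected graph $G$ with $N$ vertices, graph distance $d$ and balls $B(v,\rho)$. Agent $i\in\{1,\dots,n\}$ has a position $x_i$, and its internal state is a fixed goal vertex $y_i$. The goals are distinct. At each step, every agent waits or crosses one edge.

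A *configuration* assigns distinct vertices to the agents. A *collision* occurs when two agents share a vertex or cross an edge in opposite directions. A *plan* is a collision-free sequence of steps. Agents may follow one another and rotate around cycles. Reversing a plan, or deleting agents from it, gives another plan. We write $\operatorname{dist}(x,y)$ for the least length of a plan from $x$ to $y$.

**Reward:** An agent earns 1 for each step on its goal, and collisions incur pairwise penalties. This is a Locally Interdependent Multi-Agent MDP with $\mathcal R=1$.

**Partial Observability:** Join two agents when their distance is at most $\mathcal V$. The connected components are the *communication groups*. We use the non-Markovian group decentralized policies of DeWeese and Qu (2025). Thus agents know the time and remember what they have learned, and the members of a group pool their knowledge before each action. Unless stated otherwise, $\mathcal V=2$.

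**Objective:** The *makespan* is the first time at which the configuration equals $y$. From the initial configuration $x$, the fully observable optimum is $T^*=\operatorname{dist}(x,y)$. A policy is *$\mathsf C$-competitive* if it never causes a collision and its makespan is at most $\mathsf C T^*$ on every instance with $T^*<\infty$.

### 2.2 Covers

**Definition 1.** For positive integers $\sigma$ and $\beta$, the map has *$(\sigma,\beta)$-covers* if, at every integer scale $\rho\ge1$, there are $\sigma$ partitions of its vertices into clusters such that:

- every cluster induces a connected subgraph of diameter at most $\beta\rho$;
- every ball $B(v,\rho)$ lies in a cluster of at least one partition.

We use three known results.

- **(C1)** Every $K_h$-minor-free graph has $(O(h^2),O(h))$-covers (Filtser, 2024, Theorem 1).
- **(C2)** Every graph has $(O(\log N),O(\log N))$-covers (Awerbuch and Peleg, 1990).
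- **(C3)** For every $D>0$, every graph has a random partition into connected clusters of induced diameter at most $D$ that cuts any given ball of radius $\epsilon D$ with probability $O(\epsilon\log N)$, for $\epsilon\le1/16$ (Filtser, 2019, Theorem 1, with all vertices as centers).

In (C3), make the cutting probability smaller than $N^{-1/p}$ and draw $p$ independent partitions. A union bound shows that every graph has $(p,O(N^{1/p}\log N))$-covers for every integer $p\ge1$.

## 3 Main Results

### 3.1 The Survey–Relay–Splice Policy

Fix $(\sigma,\beta)$-covers and $(p,\beta')$-covers of $G$, possibly the same ones. "The cover" means the first family. Resolve all arbitrary choices by fixed orderings known to every agent. Set

$$\mu=320\sigma\beta,\qquad \Delta=\sigma\mu,\qquad q=144\mu\Delta,\qquad K=252\mu\Delta q,\qquad \Lambda=(4K)^{p+1}.$$

The policy runs in epochs. An epoch has an integer guess $T\ge1$ for the remaining optimal makespan, and uses

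$$\tau_j=(4K)^jT,\qquad \lambda=\tau_{p+1}=\Lambda T,\qquad L=4\beta\lambda,\qquad m=\mu\lambda=80\sigma L.$$

**Vacancy Metric:** An agent's *home* is its position at the start of the epoch. Give an edge length 0 if both endpoints are homes, and length 1 otherwise. Let $\delta$ be the resulting shortest-path pseudometric. It is fixed throughout the epoch, and $\delta\le d$. Unqualified distances refer to $d$.

**Tiles:** Take the cover at scale $4\lambda$. Color each vertex $v$ by the first partition having a cluster that contains $B(v,4\lambda)$. A *tile* consists of the vertices with a given color and a given cluster of that partition. Two vertices of a tile are within distance $L$. Distinct tiles of one color have disjoint $4\lambda$-neighborhoods. A tile is:

- *light* if fewer than $m$ homes lie within $\delta$-distance $4\lambda$ of it, and *heavy* otherwise;
- a *border* tile if it is light and has an edge to a heavy tile;
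- *warm* if it is within $\delta$-distance $4\lambda$ of a heavy or border tile.

A *warm component* is a connected component of the subgraph induced by the warm tiles.

**Rounds:** The epoch has rounds $j=0,\dots,p$. Each round designates some light tiles as *anchors*. It also designates some components of the graph left after deleting the anchors as *active*.

- In round 0, the anchors are the tiles that are not warm. Every warm component is active.
- In round $j\ge1$, take partition $j$ of the $(p,\beta')$-cover at scale $2m$. The anchors are the border tiles and the light tiles containing an endpoint of an edge between two clusters. A component is active if it meets no heavy tile.

For $j\ge1$, an active component lies in one cluster, so its vertices are within distance $2\beta'm$ of each other. Warm components may be arbitrarily large.

**Surveys:** A *survey* is a joint excursion that returns everyone to where it began and tells each agent everything known to the agents within distance $\rho_*$ (Lemma 6). Here $\rho_*=c_0(\sigma\beta+\beta')m$ for a sufficiently large absolute integer $c_0$.

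**One Epoch:** First, the agents in each warm component exchange their information through a temporary relay network and return home (Lemma 11). Then each round $j=0,\dots,p$ has three stages.

1. *Clear.* Survey, and apply Lemma 10 with $\tau=\tau_j$. It gives a neighborhood $W$ of the anchors and small disjoint sets in $W$, called *pens*. Agents move within the pens until every agent in $W$ is more than $\tau_j$ away from the complement of $W$.
2. *Solve.* For each active component $U$, the agents in $U\setminus W$ form a *team*. If the team alone has a plan to its goals of length at most $\tau_j$, it executes the first such plan. Otherwise it waits.
3. *Restore.* Survey again. In each pen that contains no team member, reverse the clearing moves.

Every stage is padded with waiting to a duration fixed in advance.

**Definition 2.** The *Survey–Relay–Splice Policy* runs successive epochs with guesses $T_k=(4\Lambda)^k$ for $k=0,1,\dots$.

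### 3.2 Results

#### 3.2.1 Visibility Two

**Theorem 1.** *If $G$ has $(\sigma,\beta)$-covers and $(p,\beta')$-covers, then the Survey–Relay–Splice Policy is a deterministic group decentralized policy with $\mathcal V=2$, and it is $\mathsf C$-competitive for*

$$\mathsf C=\beta'(2\sigma\beta)^{O(p)}.$$

*If the agents are given a common integer $T\ge\max(T^*,1)$, they can instead reach $y$ and stop permanently by time $\mathsf CT$.*

**Corollary 2.** *With visibility 2, the following ratios are achievable for any number of agents.*

| Maps | Competitive ratio |
|---|---|
| Planar, including all grids with obstacles | $O(1)$ |
| $K_h$-minor-free | $h^{O(h^2)}$ |
| Arbitrary, with $N$ vertices | $\exp O\big(\sqrt{\log N\log\log N}\big)$ |

Both statements follow from a guarantee for one epoch.

**Theorem 3.** *An epoch with guess $T$, started at any configuration $x^0$, is collision-free and can be executed with $\mathcal V=2$. It lasts $ET$ steps, where $E=\beta'(2\sigma\beta)^{O(p)}$, and its final configuration $x'$ satisfies $\operatorname{dist}(x^0,x')\le\Lambda T$. If $\operatorname{dist}(x^0,y)\le T$, then $x'=y$.*

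Without an estimate of $T^*$, the agents continue to survey after reaching $y$, and return to $y$ at the end of every epoch. Resting between epochs makes the cost of these excursions small. Write $V^\pi$ for discounted value and $V^*$ for its fully observable optimum.

**Corollary 4.** *For every $\varepsilon\in(0,1)$ there is a collision-free group decentralized policy $\pi$ with $\mathcal V=2$ such that, for every solvable initial state $s$ and every $\gamma\in(0,1)$,*

$$V^\pi(s)\ge(1-\varepsilon)\,\gamma^{3\mathsf CT^*/\varepsilon}\,V^*(s).$$

#### 3.2.2 Weaker Observation Models

**Proposition 5.**

*(i) With $\mathcal V=1$, for every $n\ge2$ there is a tree on which every deterministic policy for $n$ agents has ratio at least $n/2$.*

*(ii) Suppose that information can make only one hop of length at most $\mathcal V\ge1$ per step. For infinitely many $n$, there is a T-shaped grid map on which every deterministic policy has ratio $\Omega(n/\mathcal V)$.*

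All proofs are in Appendix A.

## 4 Conclusion

For path finding on planar maps, memory and transitive communication replace full observability at a constant cost in makespan, using the smallest possible visibility. Three questions remain open here: whether the ratio is constant on all graphs, whether agents can stop permanently in time $O(T^*)$ without an estimate of $T^*$, and whether the result extends to stochastic motion.

## A Proofs

### A.1 Main Proof

The lemmas used here are proved in Section A.2. Call an agent *misplaced* if it is not on its goal.

**Proof of Theorem 3.**

**Step 1: The rounds are collision-free.** We show by induction that round $j$ begins at a configuration $x^j$ with

$$\operatorname{dist}(x^0,x^j)\le\tau_j-T. \tag{1}$$

Surveys and the relay have no net effect on the configuration, so (1) holds for $j=0$. Given (1), Lemma 10 applies, since $K\tau_j\le\lambda$.

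After clearing, every agent in $W$ is in the set $W^\circ$ of that lemma. This set contains the anchors and is more than $\tau_j$ away from every team member. A team plan of length at most $\tau_j$ therefore stays in its own component $U$ and avoids $W^\circ$. It meets neither another team nor a waiting agent.

A pen containing no team member is exactly as the clearing left it, so its moves can be reversed. Apart from surveys, the round takes at most $(2K+1)\tau_j$ steps. This proves (1) for $j+1$. The case $j=p+1$ gives $\operatorname{dist}(x^0,x')\le\Lambda T$.

**Step 2: The agents can execute the epoch.** A survey determines the nearby tile types, anchors, pens and clearing moves, by the locality statements in Section A.2. It also tells a pen's occupants whether a team member has entered.

Each team member knows its whole team and the team's goals. In round 0 this follows from Lemma 11. In later rounds it follows from the survey, since active components have diameter at most $2\beta'm$. All members therefore choose the same plan.

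The epoch consists of $O(p)$ surveys, each of length $2\sigma\beta\rho_*$, and $O(\sigma m)$ other steps. This gives the stated $E$.

**Step 3: The effect of one round.** Assume from now on that $\operatorname{dist}(x^0,y)\le T$. We claim two facts about round $j$.

- **(a)** After the round, no misplaced agent lies in $U\setminus W$ for an active $U$.
- **(b)** The position of each agent misplaced after the round is within $(K+1)\tau_j$ of a vertex that held a misplaced agent before the round.

By (1), $\operatorname{dist}(x^j,y)\le\tau_j$. Deleting agents from such a plan shows that every team has a plan and reaches its goals. Agents that begin in $W$ remain in $W$, so (a) follows.

For (b), an agent misplaced after the round either has its old position or lies in a pen that was not restored. In the first case (b) is immediate. In the second, the pen contains the goal of a team member that began outside $W$. That member was misplaced, and began within $\tau_j$ of the pen. The pen has diameter at most $K\tau_j$, which gives (b).

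**Step 4: Every vertex has a good round.** Call a round *good* for $v$ if $v$ lies in an active component and $\delta(v,C)>2\lambda$ for every anchor $C$.

Suppose first that $v$ is within $\delta$-distance $2\lambda$ of a heavy or border tile. Then every tile within $\delta$-distance $2\lambda$ of $v$ is warm, so round 0 is good.

Otherwise, the tile of $v$ is light. By (P) in Section A.2, the $\delta$-ball of radius $2\lambda$ about $v$ lies in $B(v,2\lambda+m)$. Every tile meeting this $\delta$-ball lies, together with all adjacent vertices, in

$$B(v,2\lambda+m+L+1)\subseteq B(v,2m).$$

Choose $j\ge1$ whose partition has a cluster containing $B(v,2m)$. None of these tiles is an anchor of round $j$. Also, every path from $v$ to a heavy tile meets a border tile, so the component of $v$ is active. Thus round $j$ is good.

**Step 5: No agent remains misplaced.** Suppose an agent is misplaced at $v$ when the epoch ends, and let round $j$ be good for $v$. Apply (b) to rounds $p,p-1,\dots,j+1$. Just after round $j$, some agent was misplaced at a vertex $v'$ with

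$$d(v,v')\le\sum_{i=0}^{p}(K+1)\tau_i<\lambda.$$

A shortest path from $v$ to $v'$ avoids the anchors of round $j$, so $v'$ lies in the same active component as $v$. Moreover, $\delta(v',C)>\lambda$ for every anchor $C$, so $v'\notin W$. This contradicts (a). ∎

**Proof of Theorem 1.** The case $T^*=0$ is immediate. Otherwise, let $k$ be the first index with $T_k\ge2T^*$, so that $T_k\le8\Lambda T^*$. By Theorem 3, when epoch $k$ begins the optimal remaining makespan is at most

$$T^*+\sum_{i<k}\Lambda T_i\le \frac{T_k}{2}+\frac{T_k}{3}\le T_k.$$

That epoch ends at $y$, by time $2ET_k\le16\Lambda ET^*$. Take $\mathsf C=16\Lambda E$. When a bound $T$ is given, run one epoch with that guess and stop. ∎

**Proof of Corollary 2.** For the first two rows, use (C1) for both families. For the last, use (C2) and the $(p,O(N^{1/p}\log N))$-covers. The ratio is then $N^{1/p}(\log N)^{O(p)}$. Choose $p=\lceil\sqrt{\log N/\log\log N}\rceil$. ∎

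**Proof of Corollary 4.** Before each epoch, wait for $\lceil1/\varepsilon\rceil$ times its duration. By time $3\mathsf CT^*/\varepsilon$, such a waiting period begins at $y$. By Theorem 3, so does every later one.

Each waiting period precedes its epoch, so it carries at least a $1-\varepsilon$ fraction of their combined discount weight. Hence $V^\pi(s)\ge(1-\varepsilon)\gamma^{3\mathsf CT^*/\varepsilon}n/(1-\gamma)$. Finally, $V^*(s)\le n/(1-\gamma)$. ∎

### A.2 Lemmas

**Lemma 6 (Survey).** *From any configuration, there is a collision-free group decentralized excursion of $2\sigma\beta\rho$ steps that restores the configuration and gives each agent a complete list of the agents within distance $\rho$, with everything they knew.*

*Proof.* Process the partitions of the cover at scale $\rho$ in turn. In each cluster, fix a rooted spanning tree of depth at most $\beta\rho$. For $h=\beta\rho,\dots,1$, perform one step: each empty vertex of depth $h-1$ that has an occupied child receives the least-indexed agent among its children.

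These steps are collision-free. They can be executed with $\mathcal V=2$, because an agent sees its parent vertex and its sibling vertices.

At step $h$, each agent of depth $h$ shares its knowledge with the agent that occupies its parent vertex after the step. By induction, an agent at the root eventually knows everything initially known in the cluster.

Now reverse the steps. The same groups occur in reverse order, so each chain of meetings that led to the root recurs backward. Every agent in the cluster receives the complete report. Each ball of radius $\rho$ lies in some cluster, which proves the lemma. ∎

**Lemma 7 (Unlabeled motion).** *Let a rooted subtree of $G$ have depth at most $D$ and contain $k$ agents. Using only this tree:*

*(a) the agents can occupy an ancestor-closed set within $D+k$ steps, without increasing the number of empty vertices on any path to the root;*

*(b) they can occupy any prescribed set of $k$ vertices, in some order, within $2D+3k$ steps.*

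*Proof.* (a) Number the agents by nondecreasing initial depth $d_i$. Agent $i$ waits $i-1$ steps and then climbs one edge per step. It stops permanently when it is at the root or its parent holds a stopped agent. Within a step, these decisions are made in index order.

Climbing agents have distinct depths, since $d_i+i$ is strictly increasing. A climbing agent enters only vertices shallower than all agents still waiting. Thus there are no collisions. The stopped agents occupy an ancestor-closed set, and no agent ever leaves a path to the root.

(b) Apply (a) to the initial set and to the target set, obtaining ancestor-closed sets $A$ and $A'$. While $A\ne A'$, choose a deepest $u\in A\setminus A'$ and a shallowest $v\in A'\setminus A$. Then $u$ has no child in $A$, and the parent of $v$ lies in $A\cap A'$.

Shift all agents on the tree path from $u$ to $v$ by one edge. In one step, this replaces $u$ by $v$ and keeps the set ancestor-closed. At most $k$ such steps reach $A'$. Finish by reversing the plan from the target set to $A'$. ∎

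We repeatedly use the following fact.

> **(P)** A path of $\delta$-length $a$ containing $b$ homes has at most $a+b$ edges. It has between $a/2$ and $a+1$ vertices that are not homes.

Indeed, every edge of length 0 enters a home. Every edge of length 1 has a non-home endpoint, and every non-home except the first vertex is entered by such an edge.

Call a construction *local* if its outcome at a vertex is determined by $G$, $T$, and the identities, positions, homes and goals of the agents within distance $O((\sigma\beta+\beta')m)$. We choose $c_0$ so that every such radius below is at most $\rho_*/4$. At the surveys, agents are within $\lambda$ of their homes, so nearby homes are also revealed.

Lightness is local. Run Dijkstra's algorithm for $\delta$ from the tile, stopping at $m$ homes or beyond distance $4\lambda$. By (P), it examines only vertices within distance $4\lambda+m+1$. For a light tile, this also finds its entire $\delta$-neighborhood of radius $4\lambda$. Hence border tiles, warm tiles and anchors are local.

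**Lemma 8 (Local packing).** *Given a locally defined family of vertex sets, each in a ball of radius $\rho=O(m)$, one can locally select a maximal pairwise disjoint subfamily.*

*Proof.* Process the partitions of the cover at scale $\rho$ in order. In each cluster, scan the sets it contains and select each one that is disjoint from all previous selections. Selections in different clusters of one partition cannot intersect, and every set is scanned at least once. Each partition increases the radius of dependence by $O(\beta\rho)$. ∎

**Lemma 9 (Bounded overlap).** *For every vertex $v$, at most $\Delta$ light tiles $C$ satisfy $\delta(v,C)\le2\lambda$.*

*Proof.* If there is such a tile, the $\delta$-ball of radius $2\lambda$ about $v$ has fewer than $m$ homes.

Fix a color. Its tiles have disjoint $4\lambda$-neighborhoods, at most one of which contains $v$. For every other tile $C$ being counted, a $\delta$-shortest path from $v$ to $C$ has more than $4\lambda$ edges. Its last $4\lambda+1$ vertices lie in both the neighborhood of $C$ and the $\delta$-ball. By (P), at least $2\lambda$ of them are homes. So each color contributes at most $1+m/(2\lambda)\le\mu$ tiles. ∎

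**Lemma 10 (Clearing).** *Let any family of light tiles be designated as anchors. Suppose every agent is within distance $\tau$ of its home, where $\tau$ is a positive integer and $K\tau\le\lambda$. One can locally construct sets $W^\circ\subseteq W$, disjoint connected pens in $W$, and a plan inside each pen, such that:*

1. *$W^\circ$ contains the anchors and is more than $\tau$ away from the complement of $W$;*
2. *every vertex of $W$ is within $\delta$-distance $\lambda$ of an anchor;*
3. *each pen has diameter at most $K\tau$, and its plan has length at most $K\tau$;*
4. *after these plans, every agent in $W$ is in $W^\circ$.*

*Proof.* Put $\ell=q\tau$, $b=24\mu\ell$ and $D=30\mu\ell$. The hypothesis gives $12\ell\le\lambda$ and $3D\le K\tau\le\lambda$.

**Step 1: Choose thinly populated boundaries.** For an anchor $C$, call $f_C(v)=\delta(v,C)$ the *level* of $v$. The interval $(\lambda/2,\lambda]$ contains at least $\lambda/(24\ell)$ disjoint intervals of length $6\ell$ with integer endpoints. Since $C$ is light, the vertices with levels in one of them include at most $b$ homes. Write this interval as $(a,a+6\ell]$, and call those vertices the *band* of $C$.

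Split $(a+4\ell,a+6\ell]$ into $2q/3$ intervals of length $3\tau$. One of them accounts for at most $3b/(2q)=36\mu\tau$ homes. Write it as $(r_C-2\tau,r_C+\tau]$. Agents are within $\tau$ of their homes, so the strip

$$S_C=\{v:r_C-\tau<f_C(v)\le r_C\}$$

currently contains at most $36\mu\tau$ agents. Define

$$W=\bigcup_C\{f_C\le r_C\},\qquad W^\circ=\bigcup_C\{f_C\le r_C-\tau\}.$$

Properties 1 and 2 hold, and the strips cover $W\setminus W^\circ$.

**Step 2: Find room near each obstructing agent.** For each occupied $u\in W\setminus W^\circ$, choose an anchor $C$ with $u\in S_C$. Follow a $\delta$-shortest path from $u$ toward $C$ until it first reaches level $a+2\ell$. This path $P_u$ stays in the band, so it has at most $4\ell+b$ edges.

Let $P'_u$ be its final part, beginning at the first vertex of level $a+3\ell$. This part has $\delta$-length $\ell$, so it contains at least $\ell/2$ non-homes.

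For $0\le i\le q$, let $R_i$ be the set of vertices within graph distance $i\tau$ of $P'_u$. Its levels lie in $[a+\ell,a+4\ell]$, so it is contained in both the band and $W^\circ$. For some $i<q$, the shell $R_{i+1}\setminus R_i$ has at most $b/q=24\mu\tau$ homes.

Every agent currently in $R_i$ has its home in $R_{i+1}$. The number of currently empty vertices in $R_i$ is therefore at least

$$\ell/2-24\mu\tau\ge36\mu\Delta\tau. \tag{2}$$

Set $H_u=P_u\cup R_i$. It induces a connected subgraph of diameter at most $6\ell+b\le D$, and its levels lie in $[a+\ell,r_C]$. In particular, $H_u\subseteq W$, and every agent in $H_u$ has its home in the band of $C$.

**Step 3: Form the pens.** By Lemma 8, select a maximal disjoint family of the sets $H_u$, and call its members *seeds*. In the subgraph induced by $\bigcup_uH_u$, every vertex is within distance $D$ of a seed. Breadth-first search from all seeds partitions this subgraph into connected pens. Each pen contains one seed and has induced diameter at most $3D$.

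Since $3D\le\lambda$, Lemma 9 shows that a pen meets $\{f_C\le\lambda\}$ for at most $\Delta$ anchors. It therefore contains at most $\Delta b$ agents, of which at most $36\mu\Delta\tau$ are outside $W^\circ$. By (2), its seed has at least that many empty vertices in $W^\circ$.

Lemma 7(b) now moves all of the pen's agents into $W^\circ$, within the pen, in at most

$$6D+3\Delta b\le252\mu\Delta\ell=K\tau$$

steps. Every occupied vertex of $W\setminus W^\circ$ belongs to a pen, so properties 3 and 4 hold.

Steps 1 and 2 inspect only vertices within distance $O(m)$ of an anchor. Step 3 uses Lemma 8 and a search of depth $D$. Hence the construction is local. ∎

**Lemma 11 (Relay).** *Starting from the homes, two surveys and $O(\sigma m)$ further collision-free steps suffice to achieve the following. All agents return home, and every agent in a warm component $U$ knows the identities, homes and goals of all agents within distance $\rho_*/2$ of $U$.*

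*Proof.* Begin with a survey. We construct a local plan that builds a communication network along every warm component.

**Step 1: Gather disjoint supplies of agents.** For each heavy tile, grow a $\delta$-shortest-path tree from its first vertex by Dijkstra's algorithm, stopping when the tree contains exactly $m$ homes. Since $L+4\lambda\le2L$, each path to the root has $\delta$-length at most $2L$. By (P), it has at most $2L+m$ edges and at most $2L+1$ empty vertices.

By Lemma 8, select a maximal disjoint family of these trees, and call them *hubs*. Apply Lemma 7(a) in every hub. Its agents now fill a subtree of $m$ vertices containing the root, which we call its *core*. Paths to the root still have at most $2L+1$ empty vertices.

Define a *bridge* to be a path joining two different cores, with interior outside all cores, that has at most $7m$ edges and at most $18L$ vertices empty at this moment.

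**Step 2: Bridges span each warm component.** Let $u$ belong to a warm tile. If the tile is light, concatenate the following walks:

- at most $L$ edges from $u$ to the start of a $\delta$-shortest path from its tile to the heavy and border tiles;
- that path, which has $\delta$-length at most $4\lambda\le L$ and, by lightness, at most $L+m$ edges;
- at most $2L+1$ edges to the root of a heavy tile's tree;
- a path in that tree to a vertex of a hub, which exists by maximality.

If the tile of $u$ is heavy, only the last two pieces are needed. In both cases we reach a hub $h(u)$ by a walk of $\delta$-length at most $6L+1$ with at most $6L+1+2m$ edges.

For adjacent warm vertices $u,u'$, this gives a walk from $h(u)$ to $h(u')$ of $\delta$-length at most $13L$ with at most $13L+4m$ edges. Split it at its visits to hubs. The interior of each piece is unaffected by Step 1, so it has at most $13L$ empty vertices.

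Whenever a piece joins different hubs, extend both ends toward the roots until they reach the cores, and erase loops. The result has at most $17L+2\le18L$ empty vertices and at most $17L+6m\le7m$ edges. It is therefore a bridge. Consequently, for each warm component $U$, the cores of the hubs $h(u)$ with $u\in U$ are connected by chains of bridges.

**Step 3: Lay wires.** A bridge and its two cores lie in a ball of radius $8m$. Process the $\sigma$ partitions of the cover at that scale in turn.

In each cluster, consider the bridges that it contains together with their cores. Call two cores *adjacent* if they are ends of one such bridge, or of two such bridges with a common interior vertex. Adjacent cores are joined by a path whose interior lies in the interiors of these bridges. This path has at most $14m$ edges and at most $36L$ vertices that were empty after Step 1. Different components of the adjacency graph use disjoint sets of vertices.

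Order the cores of each component so that every core after the first is adjacent to an earlier one. In this order, follow the corresponding path from each such core, stopping just before it first meets an earlier core or an earlier wire of this pass. The first vertex of the path is a *port*, and the remaining traversed vertices form the core's *wire*, which may be empty.

The sets consisting of a core and its wire are disjoint and connected, and have at most $15m$ vertices each. By Lemma 7(b), the cores can fill their wires simultaneously in $O(m)$ steps.

After each pass, every previously occupied vertex outside the cores is still occupied. A core therefore gives up at most $36L$ agents per pass. It never runs out, and after all passes it retains at least

$$m-36\sigma L=44\sigma L\ge m/2+\sigma$$

agents.

**Step 4: Spread the remaining agents.** Each core is a tree and has at most $\sigma$ ports. By Lemma 7(b), its remaining agents can occupy its ports and the smaller side of its bipartition in $O(m)$ steps.

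One side of a tree's bipartition is connected by hops of length 2, and every vertex of the tree is within distance 1 of it. Hence all agents in or adjacent to a core belong to one communication group.

Each port and its wire form a fully occupied path ending next to an earlier core or wire. By induction on the orders in Step 3, any two cores joined by a bridge now belong to one group. By Step 2, this holds for all the cores of the hubs $h(u)$ with $u\in U$.

**Step 5: Distribute the information.** The plan above lasts $O(\sigma m)$ steps. Hub selection is local, and each of the $\sigma$ passes adds $O(\beta m)$ to the radius of dependence. Each agent can therefore compute its own moves from the first survey.

For $u\in U$, take an agent now in the core of $h(u)$. Its home is within distance $O(\sigma m)\le\rho_*/2$ of $u$, so its survey report covers $B(u,\rho_*/2)$. These agents are all in one group. Each of them thus obtains reports covering the whole $\rho_*/2$-neighborhood of $U$.

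Reverse the plan and survey again. An agent with home $u\in U$ receives these reports from the agent chosen for $u$. ∎

### A.3 Weaker Observation Models

**Proof of Proposition 5.** (i) Take a center with leaves $u_1,v_1,\dots,u_n,v_n$, and attach to it a path of length $3n$. Agents not mentioned below start on their goals among the last $n$ vertices of this path. They cannot be seen from a leaf during the first $n$ steps.

Let $t_i$ be the first time at which agent $i$, starting at $u_i$ with goal $v_i$ and seeing nobody, enters the center. If every $t_i<n$, then $t_i=t_j$ for some $i\ne j$. Starting both of these agents on their leaves gives a solvable instance in which they collide. Hence some $t_i\ge n$. Starting only that agent on its leaf gives makespan at least $n$, while $T^*=2$.

(ii) Take three arms of length $2k$ meeting at a center, with $k\ge2$. Fill every vertex except the tips of arms 2 and 3, so that $n=6k-1$. The goal is to exchange the central agent with its neighbor on arm 1, leaving all other agents in place. Shifting arms 2 and 3 outward, exchanging at the junction in three steps, and shifting back shows that $T^*\le5$.

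Call the agents at depth $k$ on arms 2 and 3 the *gates*. In a tree, every collision-free move belongs to a chain of moves ending at an empty vertex. Until a gate moves, both empty vertices remain beyond the gates. So at the first time $t$ when a gate or the central agent moves, some gate moves outward. By symmetry, suppose it is on arm 2.

Form a second instance by transferring the outermost agent of arm 3 to the tip of arm 2, and setting every goal equal to its start. The instances differ only at distance at least $k$ from that gate, and differences between the executions spread by at most $\mathcal V+1$ per step.

Unless $t=\Omega(k/\mathcal V)$, the gate acts identically in both executions through time $t$. In the second it then moves into a full dead end, causing a collision. Thus the makespan of the first instance is $\Omega(n/\mathcal V)$. ∎
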